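\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\title{Third-Degree Price Discrimination Versus\\ Uniform and Coarse Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the profit of third-degree price discrimination survives when the seller may use only $m$ distinct prices. Bergemann, Castro and Weintraub showed that one price earns one half when the segments' profit functions are concave on a common bounded support. Under the same assumptions we show that $m$ prices earn the fraction $1-1/(2m)$, and that this is tight for every $m$. If profits are concave on supports whose upper ends, net of cost, differ by a factor of at most $R$, the tight fraction is $1/(2+\ln R)$ for one price, and a delay differential equation gives it for every $m$. More generally, suppose that profits are $\rho$-concave on a common initial range of prices and that the optimal prices lie in a given bounded interval. Then the tight fraction for one price is $1/(1+\Lambda)$, where $\Lambda$ is an explicit integral, and the worst-case loss with $m$ prices is asymptotic to $\Lambda/(2m)$.
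\end{abstract}

\noindent\textit{Keywords:} third-degree price discrimination, uniform price, approximation, concave profit.\\
\textit{JEL Classification:} D42, D82.

\section{Introduction}

\subsection{Motivation and Results}

A seller who can tell groups of customers apart may charge each group its own price. Many sellers use far fewer prices than they have groups \citep{dg}, which raises the question of how much profit they can lose by doing so. \citet{bcw}, henceforth BCW, answer it for a single price. If the profit functions of all segments are concave on a common bounded support, a uniform price earns half of the discriminatory profit, and this constant is tight. They also show that no positive constant survives if either assumption is dropped.

Our main contribution is to determine the exact guarantee for every number of prices, and to quantify what happens as the two assumptions are weakened. All prices below are net of marginal cost.

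Theorem~\ref{thm:one} concerns one price. Suppose that every profit function is $\rho$-concave on $[0,a]$, meaning that its $\rho$-th power is concave there, where $0<\rho\le1$. Suppose also that every segment has an optimal price in $[\ell,h]$. Then the worst-case ratio of uniform to discriminatory profit is exactly
\[
\frac1{1+\Lambda},\qquad\text{where}\quad \Lambda=\int_\ell^h\frac{dp}{p+\rho\,(a-p)_+}.
\]
The bound of BCW is the case $\rho=1$, $\ell=0$, $h=a$. If each profit function is concave on its own support, and the upper ends of the supports differ by a factor of at most $R$, the ratio is $1/(2+\ln R)$.

Theorem~\ref{thm:many} lets the seller choose $m$ prices and assign one of them to each segment. Under the assumptions of BCW, the worst-case ratio is exactly
\[
1-\frac1{2m}.
\]
Thus two prices secure $75\%$ and five secure $90\%$, however many segments there are. The theorem also gives the exact ratio for concave profits and every pair $(m,R)$. For the remaining environments of Theorem~\ref{thm:one} we do not have the exact ratio when $m\ge2$. Theorem~\ref{thm:general} bounds it on both sides and shows that the worst-case loss is asymptotic to $\Lambda/(2m)$ as $m$ grows.

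As an application we take up the question with which BCW conclude, namely how well one menu of prices and quantities can replace segment-specific menus. With utility linear in quantity, convex cost, and concave revenue on a common bounded support, one menu earns half of the profit.

\subsection{Related Literature}

The study of third-degree price discrimination goes back to \citet{pigou}. \citet{bbm} describe the surplus divisions that segmentation can produce. \citet{ms} bound the gain from discrimination by the number of segments, and \citet{egh} bound the value of personalized pricing using statistics of aggregate demand.

Two results are closest to ours. The first is the theorem of BCW. The second is the single-product case of Theorem~1 in \citet{gb}, which gives the tight ratio $1/(1+\ln(h/\ell))$ with no assumption on the shape of demand. That bound vanishes as optimal prices approach marginal cost. It is the case $a=0$ of our Theorem~\ref{thm:one}, which therefore contains both results and is strictly stronger than the second whenever $\ell<a$.

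Short price lists are studied for parametric demand families by \citet{gt}, and through clustering by \citet{gb}. We use the clustering idea for the first inequality of Theorem~\ref{thm:general}. \citet{jl} consider $m$ prices when buyers compete for scarce stock in a large market. In that different model they find sharp constants for $m\le2$, and a loss of order $1/(2m)$ by means of a randomly shifted grid. Our seller has no stock constraint, and our guarantees come from the shape of profit.

Several of our tools are borrowed. Bounding a concave profit function by a triangle is the method of BCW, who build on \citet{dry}. The notion of $\rho$-concavity is familiar from \citet{cn}, and random prices with density proportional to $1/p$ are standard in robust pricing \citep{em}. Our random price lists are systematic samples in the sense of \citet{madow}. The main new step is the construction of worst-case markets for several prices in Lemma~\ref{lem:sweep}, which adapts the idea of sweeping a measure (balayage) from potential theory.

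\section{Model}

A monopolist with constant marginal cost serves finitely many segments $k=1,\dots,K$, in proportions $\alpha_k>0$ that sum to one. We measure values and prices net of marginal cost. A buyer in segment $k$ accepts the price $p\ge0$ with probability $D_k(p)$, where $D_k$ is nonincreasing. The profit function is $\pi_k(p)=pD_k(p)$.

An \emph{environment} consists of numbers $\rho\in(0,1]$, $a\ge0$ and $0\le\ell<h<\infty$, with $a+\ell>0$. A market belongs to the environment if, for every $k$,
\begin{itemize}
\item[(A1)] $\pi_k^\rho$ is concave on $[0,a]$;
\item[(A2)] $\pi_k$ attains a positive maximum $\pi_k^\star$ at some $p_k^\star\in[\ell,h]$.
\end{itemize}
Supports may differ across segments and may be unbounded. The markets of BCW belong to the environment $\rho=1$, $\ell=0$, $h=a$, with $a$ the upper end of the common support.

Third-degree price discrimination earns $\Pi^\star=\sum_k\alpha_k\pi_k^\star$. A seller restricted to $m$ prices chooses a list $S$ and assigns one listed price to each segment. Buyers cannot switch between prices. This seller earns
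\[
\Pi^m=\sup_{1\le|S|\le m}\ \sum_{k}\alpha_k\max_{p\in S}\pi_k(p).
\]
Uniform pricing is the case $m=1$. Our object of study is the \emph{worst-case profit ratio}
\[
\Gamma_m=\inf\ \Pi^m/\Pi^\star,
\]
where the infimum runs over all markets in the environment, with any number of segments.

We write
\[
w(p)=p+\rho(a-p)_+,\qquad s(p)=\frac p{w(p)},\qquad \omega(dp)=\frac{dp}{w(p)},\qquad \Lambda=\omega([\ell,h]).
\]
Both $w$ and $s$ are nondecreasing, and $1-s(p)=\rho(a-p)_+/w(p)$. The total mass of a measure $\mu$ is $|\mu|$, and $\delta_x$ is the unit mass at $x$.

\section{Uniform Pricing}

We begin with a single price.

\begin{theorem}[\textbf{Exact guarantee of a uniform price}]\label{thm:one}
In every environment, $\Gamma_1=1/(1+\Lambda)$.
\end{theorem}

The proof replaces each segment by the least favorable profit function with the same peak. For $t\in[\ell,h]$, define
\[
L_t(p)=\begin{cases}
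p/t,&p<t,\\
1,&p=t,\\
\big((a-p)/(a-t)\big)^{1/\rho},&t<p<a,\\
0,&p>t\text{ and }p\ge a.
\end{cases}
\]
The function $L_t$ is single-peaked at $t$, and $L_t(p)/p$ is nonincreasing for $p>0$. For a finite measure $\mu$ on $[\ell,h]$, let
\[
W_m(\mu)=\sup_{1\le|S|\le m}\int\max_{p\in S}L_t(p)\,\mu(dt).
\]
By single-peakedness it suffices to consider lists $S\subset[\ell,h]$.

\begin{lemma}[\textbf{Reduction}]\label{lem:red}
\begin{itemize}
\item[(i)] In every market of the environment, $\pi_k(p)\ge\pi_k^\star L_{p_k^\star}(p)$ for all $k$ and $p\ge0$.
\item[(ii)] For every finite nonzero measure $\mu$ on $[\ell,h]$, we have $\Gamma_m\le W_m(\mu)/|\mu|$. This remains true if we admit only markets in which each segment has a continuous value distribution with support $[0,\theta_k]$, where $a\le\theta_k\le\max\{a,h\}$, and $\pi_k^\rho$ is concave on all of $[0,\theta_k]$.
\end{itemize}
\end{lemma}

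\begin{proof}
(i) Let $t=p_k^\star$. For $p\le t$ use $D_k(p)\ge D_k(t)$. For $t<p<a$ use (A1) and $\pi_k(a)\ge0$. For all other prices $L_t(p)=0$.

(ii) Fix $\eps\in(0,1]$. For $0<\tau<\theta$, put
\[
M_{\tau,\theta}(p)=\min\Big\{\frac p\tau,\ \Big(\frac{(\theta-p)_+}{\theta-\tau}\Big)^{1/\rho}\Big\}.
\]
We claim that each $t_0\in[\ell,h]$ admits such a pair, with $\tau\in[\ell,h]$ and $a\le\theta\le\max\{a,h\}$, for which
\begin{equation}\label{eq:approx}
M_{\tau,\theta}(p)\le(1+\eps)^2L_t\big(p/(1+\eps)\big)
\end{equation}
holds for all $p\ge0$ and all $t\in[\ell,h]$ near $t_0$.

If $t_0<a$, take $\theta=a$. Take $\tau=t_0$ if $t_0>0$, and a sufficiently small $\tau>0$ otherwise. For $t$ near $t_0$, both $t/\tau$ and $((a-t)/(a-\tau))^{1/\rho}$ are at most $1+\eps$. Hence $M_{\tau,\theta}\le(1+\eps)L_t$, and \eqref{eq:approx} follows because $L_t(p)/p$ is nonincreasing.

If $t_0\ge a$, then $t_0>0$. Take $\tau<\theta$ in $[\ell,h]$ with $t_0\le\theta<(1+\eps)t_0$ and $(1+\eps)\tau>t_0$. For $t$ near $t_0$ and $p\le\theta$,
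\[
M_{\tau,\theta}(p)\le p/\tau\le(1+\eps)p/t=(1+\eps)^2L_t\big(p/(1+\eps)\big).
\]
For $p>\theta$ the left side vanishes. This proves the claim.

By compactness, $[\ell,h]$ splits into finitely many Borel sets $B_k$, on each of which one pair $(\tau_k,\theta_k)$ satisfies \eqref{eq:approx}. For each $k$ with $\mu(B_k)>0$, create a segment with
\[
D_k(p)=1-\frac{\eps p}{(1+\eps)\tau_k}\quad(p\le\tau_k),\qquad
D_k(p)=\frac{\tau_kM_{\tau_k,\theta_k}(p)}{(1+\eps)p}\quad(p\ge\tau_k).
\]
This demand is continuous and falls strictly from $1$ to $0$ on $[0,\theta_k]$. The function $\pi_k^\rho$ is increasing and concave on $[0,\tau_k]$, and decreasing and affine on $[\tau_k,\theta_k]$. So it is concave on $[0,\theta_k]$, with peak $\tau_k$. Moreover $\pi_k/\pi_k^\star\le(1+\eps)M_{\tau_k,\theta_k}$. Choose $\alpha_k$ proportional to $\mu(B_k)/\pi_k^\star$. Comparing each list $S$ with $S/(1+\eps)$ through \eqref{eq:approx} gives $\Pi^m/\Pi^\star\le(1+\eps)^3W_m(\mu)/|\mu|$. Now let $\eps\downarrow0$.
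\end{proof}

For an interval $J=[x_0,x_1]\subset[\ell,h]$, possibly a single point, define two measures on $J$:
\begin{align*}
\xi_J&=s(x_0)\,\delta_{x_0}+\big(1/w(x)+s'(x)\big)\,dx+\big(1-s(x_1)\big)\,\delta_{x_1},\\
\nu_J&=\big(1-s(x_0)\big)\,\delta_{x_0}+\big(1/w(x)-s'(x)\big)\,dx+s(x_1)\,\delta_{x_1}.
\end{align*}
They are nonnegative because $s'\ge0$ and $1/w-s'=xw'/w^2\ge0$. Each has mass $1+\omega(J)$. The first is a strategy for the seller, and the second describes a market.

\begin{lemma}[\textbf{Indifference}]\label{lem:ind}
We have $\int L_t(p)\,\xi_J(dp)=1$ for all $t\in J$, and $\int L_t(p)\,\nu_J(dt)=1$ for all $p\in J$.
\end{lemma}

\begin{proof}
Fix $t\in J$. Direct differentiation gives, almost everywhere,
\begin{align*}
\partial_p\big[s(p)L_t(p)\big]&=L_t(p)\big(1/w(p)+s'(p)\big)&&(p<t),\\
\partial_p\big[(1-s(p))L_t(p)\big]&=-L_t(p)\big(1/w(p)+s'(p)\big)&&(p>t).
\end{align*}
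The bracketed functions are absolutely continuous on $[x_0,t]$ and $[t,x_1]$, respectively. (The second is identically zero if $t\ge a$.) Integrating, the atom at $x_0$ and the density below $t$ together contribute $s(t)$. The density above $t$ and the atom at $x_1$ contribute $1-s(t)$.

Now fix $p\in J$. Similarly,
\begin{align*}
\partial_t\big[(1-s(t))L_t(p)\big]&=L_t(p)\big(1/w(t)-s'(t)\big)&&(t<p),\\
\partial_t\big[s(t)L_t(p)\big]&=-L_t(p)\big(1/w(t)-s'(t)\big)&&(t>p).
\end{align*}
The first bracket is identically zero on $[x_0,p]$ if $p\ge a$, and the second equals $p/w(t)$. The two parts of $\nu_J$ contribute $1-s(p)$ and $s(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $J=[\ell,h]$ and draw the price from $\xi_J/(1+\Lambda)$. By Lemmas~\ref{lem:red}(i) and~\ref{lem:ind}, segment $k$ yields at least $\pi_k^\star/(1+\Lambda)$ in expectation. Hence some price earns at least $\Pi^\star/(1+\Lambda)$. Conversely, $W_1(\nu_J)=1$ and $|\nu_J|=1+\Lambda$, so Lemma~\ref{lem:red}(ii) gives $\Gamma_1\le1/(1+\Lambda)$.
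\end{proof}

Concavity and information about optimal prices reinforce each other. Take a market of BCW whose optimal prices lie in $[a/4,3a/4]$. Their theorem gives $1/2$, and that of \citet{gb} gives $1/(1+\ln3)<1/2$. Theorem~\ref{thm:one} gives $2/3$.

Next take $\ell=0$ and $h=Ra$ with $R\ge1$. Then $\Lambda=\Lambda_\rho+\ln R$, where
\[
\Lambda_\rho=\frac{\ln(1/\rho)}{1-\rho}\quad(\rho<1),\qquad \Lambda_1=1.
\]
The markets built in Lemma~\ref{lem:red}(ii) give tightness in the following statement.

\begin{corollary}[\textbf{Different supports and weaker curvature}]\label{cor:supp}
Among markets in which each $\pi_k$ is $\rho$-concave on its own support $[0,\theta_k]$ and $\max_k\theta_k\le R\min_k\theta_k$, the worst-case ratio of a uniform price is $1/(1+\Lambda_\rho+\ln R)$.
\end{corollary}

The guarantee thus decays only logarithmically as either assumption of BCW is relaxed.

\section{Several Prices and Concave Profit Functions}

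To state the exact ratio for $m$ prices, define for $\sigma>0$
\[
g(\sigma)=\int_0^1\min\{1,\sigma(1-y)\}\,dy=
\begin{cases}\sigma/2,&\sigma\le1,\\ 1-1/(2\sigma),&\sigma\ge1.\end{cases}
\]
Let $P_\sigma$ be the continuous function on $\mathbb R$ determined by
\begin{equation}\label{eq:delay}
P_\sigma(u)=u_+/\sigma\quad(u\le\sigma),\qquad
g(\sigma)P_\sigma'(u)=P_\sigma(u)-P_\sigma(u-1)\quad(u>\sigma).
\end{equation}
It is obtained by solving a linear differential equation on each of the intervals $[\sigma,\sigma+1]$, $[\sigma+1,\sigma+2]$, and so on.

\begin{theorem}[\textbf{Exact guarantee of $m$ prices}]\label{thm:many}
Let $\rho=1$, $\ell=0$ and $h=Ra$ with $R\ge1$. For every $m\ge1$ there is a unique $\sigma\in(0,m]$ with $P_\sigma(m)=R$, and
\[
\Gamma_m=g(\sigma).
\]
The value is the same among markets in which each $\pi_k$ is concave on its own support $[0,\theta_k]$, with $a\le\theta_k\le Ra$. In particular, for concave profit functions on a common bounded support, the worst-case ratio is $1-1/(2m)$.
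\end{theorem}

We first develop tools that hold in every environment. For $y\in(0,1)$, the prices at which $L_t\ge y$ form the interval
\[
I_t(y)=[yt,\,r],\qquad r=\begin{cases}a-y^\rho(a-t),&t<a,\\ t,&t\ge a.\end{cases}
\]
The measure $\omega$ gives these intervals nearly the same size, whatever the peak $t$.

\begin{lemma}[\textbf{Size of the level sets}]\label{lem:level}
For all $t\in[\ell,h]$ and $y\in(0,1)$, we have $1-y\le\omega(I_t(y))\le\ln(1/y)$.
\end{lemma}

\begin{proof}
Let $f(y)=\omega(I_t(y))$. Then $f(y)\to0$ as $y\uparrow1$, and
\[
-f'(y)=\frac t{w(yt)}+\frac{\rho y^{\rho-1}(a-t)_+}{w(r)}=\frac{s(yt)+1-s(r)}y .
\]
Since $s$ is nondecreasing, $-f'(y)\le1/y$. This gives the upper bound.

For the lower bound we show that $-f'(y)\ge1$. The first term of the middle expression is at least $s(t)$, which suffices if $t\ge a$. If $t<a$, the second term is at least $1-s(t)$ provided that $y^{\rho-1}w(t)-w(r)\ge0$. This difference is affine in $t\in[0,a]$. At $t=a$ it equals $a(y^{\rho-1}-1)\ge0$. At $t=0$ it equals $a\big(\rho y^{\rho-1}+(1-\rho)y^\rho-1\big)$, which is nonnegative by the weighted arithmetic--geometric mean inequality.
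\end{proof}

In the market $\nu_{[\ell,h]}$, every price in $[\ell,h]$ earns the same profit. Against several prices we need more. We cut each profit function at a level $y_t$ and ask that the parts \emph{above} the cuts add up to a constant. The next lemma shows that this is possible for any cuts bounded away from one.

\begin{lemma}[\textbf{Worst-case markets}]\label{lem:sweep}
Let $t\mapsto y_t$ be a Borel function from $[\ell,h]$ to $[0,\bar y]$, where $0<\bar y<1$. There is a finite measure $\mu$ on $[\ell,h]$ such that
\[
\int\big(L_t(p)-y_t\big)_+\,\mu(dt)=1\qquad\text{for all }p\in[\ell,h].
\]
\end{lemma}

\begin{proof}
If $y_t=0$, set $\kappa_t=0$. Otherwise let $J_t=I_t(y_t)\cap[\ell,h]=[x_0,x_1]$ and $\kappa_t=y_t\,\nu_{J_t}$. The endpoints of $J_t$ are Borel functions of $t$, so $\kappa$ is a measurable kernel. We claim that
\begin{equation}\label{eq:cut}
\int L_x(p)\,\kappa_t(dx)=\min\{L_t(p),y_t\}\qquad\text{for all }p\in[\ell,h].
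\end{equation}
This is trivial if $y_t=0$. For $y_t>0$ there are three cases.
\begin{itemize}
\item If $p\in J_t$, both sides equal $y_t$ by Lemma~\ref{lem:ind}.
\item If $\ell\le p<x_0$, then $x_0=y_tt$, and $L_x(p)=L_x(x_0)\,p/x_0$ for all $x\in J_t$. By Lemma~\ref{lem:ind} the left side is $y_tp/x_0=L_t(p)<y_t$.
\item If $x_1<p\le h$, then $x_1$ is the right end of $I_t(y_t)$. When $t\ge a$, both sides vanish. When $t<a$, we have $L_t(x_1)=y_t$, and $L_x(p)=L_x(x_1)L_{x_1}(p)$ for all $x\in J_t$. The left side is then $y_tL_{x_1}(p)=L_t(p)<y_t$.
\end{itemize}
The function $y\mapsto y(1+\ln(1/y))$ increases strictly to $1$ on $(0,1]$. Hence, by Lemma~\ref{lem:level}, whenever $y_t>0$,
\[
|\kappa_t|=y_t\big(1+\omega(J_t)\big)\le \bar y\big(1+\ln(1/\bar y)\big)=:\eta<1.
\]
Define $\mu_0=\nu_{[\ell,h]}$ and $\mu_{j+1}=\int\kappa_t\,\mu_j(dt)$. Then $|\mu_j|\le\eta^j(1+\Lambda)$. For $p\in[\ell,h]$, identity \eqref{eq:cut} gives
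\[
\int\big(L_t(p)-y_t\big)_+\,\mu_j(dt)=\int L_t(p)\,\mu_j(dt)-\int L_t(p)\,\mu_{j+1}(dt).
\]
Sum over $j\ge0$. The right side telescopes to $\int L_t(p)\,\mu_0(dt)=1$, so $\mu=\sum_j\mu_j$ has the required property.
\end{proof}

We can now bound $\Gamma_m$ from both sides using one measure $N$, where $N(I)$ is to be read as the expected number of listed prices in $I$.

\begin{proposition}[\textbf{Two-sided test}]\label{prop:test}
Let $N$ be a measure on $[\ell,h]$ with $|N|=m$, and put
\[
V_t=\int_0^1\min\{1,N(I_t(y))\}\,dy.
\]
\begin{itemize}
\item[(i)] $\Gamma_m\ge\inf_{t\in[\ell,h]}V_t$.
\item[(ii)] If cuts $y_t$ as in Lemma~\ref{lem:sweep} satisfy $y_t+\int_{y_t}^1N(I_t(y))\,dy\le\gamma$ for all $t\in[\ell,h]$, then $\Gamma_m\le\gamma$. This bound also holds within the smaller class of markets in Lemma~\ref{lem:red}(ii).
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $u\in(0,m]$, let $Q(u)=\min\{p:N([\ell,p])\ge u\}$. Draw $U$ uniformly from $(0,1]$ and use the list
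\[
S=\{Q(U),Q(U+1),\dots,Q(U+m-1)\}.
\]
For a closed interval $I$, the set $Q^{-1}(I)$ is a subinterval of $(0,m]$ of length $N(I)$. So $S$ meets $I$ with probability $\min\{1,N(I)\}$, and
\[
\mathsf E\max_{p\in S}L_t(p)=\int_0^1\Pr\big(S\cap I_t(y)\ne\emptyset\big)\,dy=V_t.
\]
By Lemma~\ref{lem:red}(i), the expected profit is at least $\Pi^\star\inf_tV_t$. Some realization of $S$ earns at least as much.

(ii) Take $\mu$ from Lemma~\ref{lem:sweep}. For any list $S\subset[\ell,h]$ of at most $m$ prices,
\[
\max_{p\in S}L_t(p)\le y_t+\sum_{p\in S}\big(L_t(p)-y_t\big)_+ .
\]
Integrating against $\mu$ gives $W_m(\mu)\le\int y_t\,\mu(dt)+m$. Integrating the identity of Lemma~\ref{lem:sweep} against $N$ gives
\[
m=\iint\big(L_t(p)-y_t\big)_+\,N(dp)\,\mu(dt)=\int\!\!\int_{y_t}^1N(I_t(y))\,dy\,\mu(dt).
\]
Hence $W_m(\mu)\le\gamma|\mu|$, and Lemma~\ref{lem:red}(ii) applies.
\end{proof}

Suppose that $N(I_t(y))\ge1$ for $y<y_t$ and $N(I_t(y))\le1$ for $y>y_t$. Then the expression in (ii) equals $V_t$. The two bounds therefore meet if we can make $V_t$ independent of $t$, and equation \eqref{eq:delay} is designed to do this.

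\begin{proof}[Proof of Theorem~\ref{thm:many}]
Rescale prices so that $a=1$.

\emph{Step 1: properties of $P_\sigma$.} Write $P=P_\sigma$. The right derivative of $P$ at $\sigma$ is positive. If $P'$ had a first zero at some $u>\sigma$, then $P$ would be strictly increasing on $[0,u]$. This would give $P(u)>P(u-1)$, contradicting \eqref{eq:delay}. So $P$ is strictly increasing on $[0,\infty)$. A direct computation gives $\int_{\sigma-1}^\sigma P=g(\sigma)$. Together with \eqref{eq:delay}, this yields
\begin{equation}\label{eq:window}
\int_{u-1}^uP(v)\,dv=g(\sigma)P(u)\qquad(u\ge\sigma).
\end{equation}

\emph{Step 2: existence of $\sigma$.} For $u\in[0,m]$, equation \eqref{eq:delay} can be written as
\[
P_\sigma(u)=\frac{\min\{u,\sigma\}}\sigma+\frac1{g(\sigma)}\int_0^u\mathbf 1_{\{v>\sigma\}}\big(P_\sigma(v)-P_\sigma(v-1)\big)\,dv.
\]
By Gronwall's inequality, $P_\sigma(m)$ is continuous in $\sigma\in(0,m]$. It equals $1$ at $\sigma=m$. For $\sigma<1$ it is at least $P_\sigma(1)=e^{2/\sigma-2}$, which diverges as $\sigma\downarrow0$. Hence some $\sigma$ satisfies $P_\sigma(m)=R$.

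\emph{Step 3: equalization.} Fix such a $\sigma$, and let $N$ be the image under $P$ of Lebesgue measure on $[0,m]$. It has mass $m$, lives on $[0,R]$, and has density $\sigma$ on $[0,1]$.

If $t\le1$, then $I_t(y)=[yt,\,yt+1-y]\subset[0,1]$. So $N(I_t(y))=\sigma(1-y)$ and $V_t=g(\sigma)$. Set $y_t=(1-1/\sigma)_+$.

If $t>1$, write $t=P(u)$ with $u\in(\sigma,m]$. Then $N(I_t(y))$ is the length of $\{v\le u:P(v)\ge yt\}$. Its minimum with $1$ is the length of $\{v\in[u-1,u]:P(v)\ge yt\}$. Integrating over $y$ and using \eqref{eq:window},
\[
V_t=\frac1t\int_{u-1}^uP(v)\,dv=g(\sigma).
\]
Set $y_t=P(u-1)/P(u)$. This ratio is continuous and below $1$ on the compact interval $[\sigma,m]$, so $\sup_ty_t<1$.

In both cases $N(I_t(y))\ge1$ for $y<y_t$ and $N(I_t(y))\le1$ for $y>y_t$. Both parts of Proposition~\ref{prop:test} therefore apply with the value $g(\sigma)$. So $\Gamma_m=g(\sigma)$, also within the smaller class. Since $g$ is strictly increasing, $\sigma$ is unique. For $R=1$ we get $\sigma=m$ and $g(m)=1-1/(2m)$.
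\end{proof}

With common support and $a=1$, the optimal random list is the grid $U/m,(U+1)/m,\dots,(U+m-1)/m$. The worst-case market starts from peaks at $0$ and $1$. Each peak $t$ then generates two further peaks, at $(1-1/m)t$ and $(1-1/m)t+1/m$, and the total weight shrinks by the factor $1-1/m^2$ in each generation. For $m=1$ the process stops at once and leaves the two-segment example of BCW. For $m=2$ it places a peak at every dyadic rational in $[0,1]$.

BCW observe that a single fixed price, the midpoint, attains their guarantee. This feature is special to $m=1$. A list fixed in advance leaves a gap of length at least $1/(m+1)$ in $[0,1]$, and every closed subinterval of $(0,1)$ of positive length is a level set $I_t(y)$. Such a list therefore guarantees at most $m/(m+1)$. To reach $1-1/(2m)$ with $m\ge2$, the seller must randomize or adapt the list to the market.

Equation \eqref{eq:delay} is easy to solve for small $m$. For $m=2$, the ratio equals $\gamma\in[1/2,3/4]$ exactly when
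\[
R=2(1-\gamma^2)+2(1-\gamma)^2\exp\Big(\frac{3-4\gamma}{2\gamma(1-\gamma)}\Big).
\]
So two prices retain one half of the profit as long as $R\le(3+e^2)/2\approx5.19$.

\section{Profit Performance in General Environments}

We now return to an arbitrary environment. The index $\Lambda$, which determines the performance of one price, also governs that of many.

\begin{theorem}[\textbf{Bounds for $m$ prices}]\label{thm:general}
In every environment and for every $m\ge1$,
\[
\frac m{m+\Lambda}\ \le\ \Gamma_m\ \le\ \frac m\Lambda\big(1-e^{-\Lambda/m}\big).
\]
Moreover, $\Gamma_m\ge1-\Lambda/(2(m-2))$ for $m\ge3$. If $\ell=0$ and $h\ge a$, then $\Gamma_m\ge1-\Lambda/(2m)$ for all $m\ge1$. In every environment, $m(1-\Gamma_m)\to\Lambda/2$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Split $[\ell,h]$ into $m$ intervals $J$ with $\omega(J)=\Lambda/m$, and draw one price from each normalized measure $\xi_J$. By Lemmas~\ref{lem:red}(i) and~\ref{lem:ind}, each segment yields at least $\pi_k^\star/(1+\Lambda/m)$ in expectation from the price of an interval containing $p_k^\star$. This gives the first inequality.

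Let $\omega_0$ be the restriction of $\omega$ to $[\ell,h]$, and let $z=\Lambda/m$. Apply Proposition~\ref{prop:test}(ii) with $N=\omega_0/z$ and $y_t=e^{-z}$. By Lemma~\ref{lem:level},
\[
\Gamma_m\le e^{-z}+\frac1z\int_{e^{-z}}^1\ln(1/y)\,dy=\frac{1-e^{-z}}z.
\]

For $m\ge3$, apply Proposition~\ref{prop:test}(i) with $N=\lambda\omega_0+\delta_\ell+\delta_h$ and $\lambda=(m-2)/\Lambda$. If $I_t(y)$ contains $\ell$ or $h$, then $N(I_t(y))\ge1$. Otherwise $I_t(y)\subset[\ell,h]$, and $N(I_t(y))\ge\lambda(1-y)$ by Lemma~\ref{lem:level}. Hence $V_t\ge g(\lambda)\ge1-1/(2\lambda)$. If $\ell=0$ and $h\ge a$, every level set lies in $[\ell,h]$. We may then omit the two atoms and take $\lambda=m/\Lambda$.

Finally, $(1-e^{-z})/z\le1-z/2+z^2/6$. Combined with the bound for $m\ge3$, this gives the limit.
\end{proof}

In a fixed environment, the number of prices needed to guarantee a fraction $1-\eps$ is thus asymptotic to $\Lambda/(2\eps)$ as $\eps\downarrow0$. At the other extreme, when $\Lambda/m$ is large, both bounds in the first display of the theorem are asymptotic to $m/\Lambda$.

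\section{Connection to Screening}

BCW show that in sequential screening with ex-post participation constraints, the best static contract earns $\Pi^1$ and the best dynamic contract earns at most $\Pi^\star$. Here the interim types play the role of segments. In their model, Theorem~\ref{thm:one} therefore gives the static contract a fraction of at least $1/(1+\Lambda)$ whenever the interim types satisfy (A1) and (A2).

Our argument also applies to second-degree price discrimination in the model of \citet{mr}. In this section prices are gross of cost. A buyer with value $v\in[0,\bar\theta]$ chooses a quantity $q\in[0,1]$ to maximize $vq-T(q)$, where the tariff $T$ satisfies $T(0)=0$. Ties are broken toward larger quantities. Supplying $q$ costs $C(q)=\int_0^qc(z)\,dz$, with $c$ nonnegative, bounded and nondecreasing. Let $D_k(p)$ be the probability that $v\ge p$ in segment $k$.

\begin{corollary}[\textbf{One menu for all segments}]\label{cor:menu}
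Suppose that each revenue function $pD_k(p)$ is $\rho$-concave on $[0,\bar\theta]$. Then some common tariff earns at least $1/(1+\Lambda_\rho)$ of the profit from optimal segment-specific tariffs, and this constant is tight. For $\rho=1$, the tariff $T(q)=(C(q)+\bar\theta q)/2$ earns at least one half.
\end{corollary}

\begin{proof}
We use the demand-profile method of \citet{wilson}. Under any tariff the chosen quantity $q(v)$ is nondecreasing, and the buyer's utility is at least $\int_0^vq(x)\,dx$. The payment is therefore at most $\int_0^{q(v)}\tau(z)\,dz$, where $\tau(z)=\inf\{x:q(x)\ge z\}$. Unit $z$ is bought with probability at most $D_k(\tau(z))$. So the profit from segment $k$ is at most
\begin{equation}\label{eq:profile}
\int_0^1\max_{p}\,(p-c(z))D_k(p)\,dz.
\end{equation}

Fix a unit with cost $c=c(z)<\bar\theta$, and set $a=\bar\theta-c$. Let $t\in[0,a]$ maximize $\pi(x)=xD_k(c+x)$, and suppose $\pi(t)>0$. Then $\pi\ge\pi(t)L_t$. Below $t$ this follows from the monotonicity of demand. Above $t$ it follows because $\pi(x)$ is the product of the nondecreasing factor $x/(c+x)$ and the $\rho$-concave revenue at $c+x$.

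Draw $X\in[0,1]$ from the normalized measure $\xi_{[0,1]}$ of the environment $\ell=0$, $a=h=1$. It has no atoms. Offer the convex tariff $T(q)=(1-X)C(q)+X\bar\theta q$. Almost every unit $z$ is then bought exactly when $v\ge c(z)+X(\bar\theta-c(z))$. By Lemma~\ref{lem:ind} and rescaling, each unit with $c(z)<\bar\theta$ earns in expectation at least $1/(1+\Lambda_\rho)$ of its integrand in \eqref{eq:profile}. The other units contribute zero to both sides. Averaging over $X$ proves the guarantee. For $\rho=1$ we may fix $X=1/2$, since $L_t(a/2)\ge1/2$.

If $c\equiv0$, the bound \eqref{eq:profile} is attained by a linear tariff, both in each segment and in the aggregate market. Tightness then follows from Corollary~\ref{cor:supp} with $R=1$.
\end{proof}

\section{Conclusion}

For concave profit functions on a common bounded support, the one-half guarantee is the first term of the exact sequence $1-1/(2m)$. When the supports differ by a bounded factor, a delay equation gives the exact ratio. Under the weaker conditions (A1) and (A2), a single index $\Lambda$ determines both the exact performance of one price and the asymptotic performance of many.

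Two questions remain open. For $m\ge2$, we know the exact ratio only in the environments of Theorem~\ref{thm:many}. Proposition~\ref{prop:test} suggests looking for an equalizing measure in the others. Also, our worst cases allow arbitrarily many segments, and we have not determined how much the ratio improves when their number is fixed.

\end{document}
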